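# Does Injectivity Really Need Linear Width? Polylogarithmic Width Enables Training-Free Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

An untrained Graph Neural Network (GNN) with Gaussian weights was recently shown to match the Weisfeiler-Lehman (WL) test, with probability $1-\delta$, at width $\Omega(\frac{k}{\lambda_0}\log\frac{k}{\lambda_0}\log\frac k\delta)$. Here $k$ counts WL colors and $\lambda_0$ is the least eigenvalue of an expected Gram matrix. We remove the factor $k$. For every fixed Lipschitz non-polynomial activation, width $O(\frac1{\lambda_0}\log^2\frac{2k}{\lambda_0}\log\frac k\delta)$ suffices for layers with a bias and bounded inputs, and for normalized bias-free layers under a sign condition. For every activation with finitely many analytic pieces, width $O(\lambda_0^{-1/2}\log\frac k\delta)$ suffices. For ReLU this is optimal up to a factor $\sqrt{\log(1/\lambda_0)}$. We also show that no such bound can depend on the activation through its Lipschitz constant alone. For activations such as ELU and hard tanh, we obtain guarantees at every depth with no assumption on $\lambda_0$.

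## 1 Introduction

GNNs learn from relational data by passing messages along edges. Their ability to tell graphs apart is bounded by the 1-WL test, and the bound is attained when message passing is injective [2, 3]. It is natural to ask how wide a network must be for injectivity to hold already at random initialization.

Theorem 1 of [1] gives an answer for Lipschitz non-polynomial activations. It asks for width
$$m=\Omega\Big(\frac{k}{\lambda_0}\log\frac{k}{\lambda_0}\log\frac k\delta\Big).\tag{1}$$
The proof makes the distinct messages linearly independent. Any argument of this kind needs at least one neuron per message. Much smaller widths are known for analytic activations [5, 6], but those results exclude ReLU, ELU and hard tanh.

However, injectivity only requires that each pair of colors be separated by *some* neuron. We therefore bound the probability that one random neuron separates one pair. The pair may involve up to $k$ distinct messages, and the difficulty is to show that these cannot cancel on nearly all of weight space. Our contributions are the following.

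- **Polylogarithmic Width for Every Activation.** For the whole activation class of [1], we reduce the dependence on $k$ from near-linear to polylogarithmic. For piecewise analytic activations we also replace $1/\lambda_0$ by $1/\sqrt{\lambda_0}$ (Theorem 1).
- **Nearly Matching Lower Bounds.** For ReLU, both the exponent $1/2$ and the factor $\log(k/\delta)$ are necessary. If the activation may vary with $k$, near-linear width is necessary even at a fixed Lipschitz constant (Theorem 2).
- **Guarantees without Conditioning.** For two classes of activations, explicit initializations remove $\lambda_0$ from the statement (Theorem 3).

## 2 Related Work

**Width of Expressive GNNs.** Morris et al. [3] simulate 1-WL on an $n$-node graph at width $O(n)$. Aamand et al. [4] use $O(\log n)$-bit messages, computed by specially designed deep ReLU networks that implement hash functions. For generic weights and analytic non-polynomial activations, width one suffices, as shown by Amir et al. [5] and Bravo et al. [6]. Kojelis and Lutz [7] obtain rational weights for sigmoid-type activations under Schanuel's conjecture. For piecewise polynomial activations, no fixed network works on all graphs [8]. We consider i.i.d. Gaussian weights and do not assume analyticity.

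**Rank of Random Features.** Bounds like (1) follow from matrix Chernoff inequalities [9, 10]. The work closest to our one-neuron estimates is by Becchetti, Russo and Skorupinski [11]. They use hyperplane arrangements to prove dimension-free full-rank bounds for bias-free Gaussian features on angularly separated data. The idea of isolating one hyperplane also occurs in [9]. Proposition 3(a) follows this line of work, and we claim no novelty for its ReLU and step cases. Our main new estimate, Proposition 2, treats arbitrary Lipschitz activations, for which there is no finite arrangement. Proposition 3(b) allows parallel inputs.

**Pairwise Separation.** Davidson and Dym [12] study separation in expectation. They observe that a ReLU neuron misses two multisets with equal sums unless its kink falls among their elements. Our lower bounds build on this observation and add control of $\lambda_0$.

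## 3 Preliminaries

Let $G=(V,E)$ be the disjoint union of a finite collection of graphs, with node features $h_v^{(0)}$ and maximum degree $\Delta$.

**Graph Neural Networks.** We use the layer of [1] with an optional Gaussian bias of standard deviation $\beta\ge0$. For $\ell=1,\dots,T$,
$$x_v^{(\ell)}=(\sigma_\ell h_v^{(\ell-1)},\beta),\qquad a_v^{(\ell)}=\tfrac1{\sqrt m}\phi(W^{(\ell)}x_v^{(\ell)}),\qquad h_v^{(\ell)}=(1+\epsilon)a_v^{(\ell)}+\sum_{u\in\mathcal N(v)}a_u^{(\ell)}.$$
The matrices $W^{(\ell)}$ have $m$ rows and independent $\mathcal N(0,1)$ entries, $\sigma_\ell>0$, and $\epsilon$ is irrational. The case $\beta=0$ is the network of [1]. The *inputs* of layer $\ell$ are the distinct vectors among the $x_v^{(\ell)}$.

**Weisfeiler-Lehman Test.** The color of a node in round $0$ is its feature. Its next color is its current color together with the multiset of its neighbors' colors. Let $k$ be the number of colors, summed over rounds $0,\dots,T$.

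The network *matches 1-WL* if, for every $\ell\le T$, two nodes have equal embeddings $h^{(\ell)}$ exactly when they have equal colors in round $\ell$. In that case, two graphs receive different multisets of final embeddings exactly when $T$ rounds of the test distinguish them.

**Activations.** A *piece* of $\phi$ is a polynomial that agrees with $\phi$ on a set of positive measure. There are at most countably many pieces, because distinct polynomials agree at only finitely many points. Let $N_\phi$ be the set of points at which $\phi$ agrees with none of its pieces.

A *spline* is a function that is polynomial between finitely many breakpoints. We require at least one breakpoint, with different polynomials on the two sides of each. ReLU, ReLU6 and hard tanh are splines, whereas ELU has $|N_\phi|>0$. A continuous non-polynomial function that is analytic between finitely many points is either a spline or has $|N_\phi|>0$.

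**Assumptions for Expressivity Analysis.** Fix $0<b_0\le b_1$. A layer with inputs $x_1,\dots,x_n$ satisfies the *sign condition* if $\phi$ is odd or all $\langle x_i,x_j\rangle\ge0$. The latter is automatic after the first layer when $\phi\ge0$ and $\epsilon>-1$.

The layer is *$\lambda_0$-conditioned* if all $\|x_i\|\in[b_0,b_1]$, if
$$\lambda_{\min}\Big(\mathbb E_{w\sim\mathcal N(0,I)}\big[\phi(\langle x_i,w\rangle)\phi(\langle x_j,w\rangle)\big]\Big)_{i,j}\ge\lambda_0,$$
and if at least one of the following holds:

- **(C1)** $\beta>0$;
- **(C2)** the inputs have equal norms, and the sign condition holds;
- **(C3)** $\phi$ is a spline with a nonzero breakpoint, and the sign condition holds.

The proof of (1) in [1] assumes unit-norm inputs, as in (C2). Cases (C1) and (C3) need no normalization. Beyond the first layer the inputs are random, so we treat conditioning as an event.

## 4 Training-Free Injectivity at Polylogarithmic Width

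We proceed in two steps. We first reduce injectivity to a property of one neuron, and then derive that property from nonlinearity. The proofs are in Appendix B.

### 4.1 Injectivity from a Single Separating Neuron

Call vectors $x_1,\dots,x_n$ *$p$-separable* if, for every nonzero $(c_1,\dots,c_n)$, the function
$$F(w)=\sum_{i=1}^nc_i\phi(\langle x_i,w\rangle)\tag{2}$$
is nonzero with probability at least $p$ for $w\sim\mathcal N(0,I)$.

**Proposition 1.** *The probability that the inputs of every layer are $p$-separable and the network does not match 1-WL is at most $k^2e^{-pm}$.*

### 4.2 Guaranteeing Separation via Nonlinearity

Let $x_1,\dots,x_n$ have norms in $[b_0,b_1]$, and let $\theta\in(0,1]$. Write $s_{ij}$ for the sine of the angle between $x_i$ and $x_j$. In the next two statements, $c>0$ depends only on $\phi$, $b_0$ and $b_1$.

**Proposition 2.** *Let $\phi$ be Lipschitz and non-polynomial, and let $s_{ij}\ge\theta$ for all $i\ne j$. Then the vectors are $p$-separable with*
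$$p=\frac{c\,\theta^2}{\log^2(2n/\theta)}.$$
*If $|N_\phi|>0$, one can take $p=c$.*

The hard case is $|N_\phi|=0$, where the pieces may live on Cantor-like sets and alternate arbitrarily fast. From a zero of $F$, we move along a nearly straight path until exactly one summand changes its piece. The points reached for different summands lie in disjoint sets, and a maximal inequality shows that these sets cannot all be small.

For splines the dependence on $n$ disappears.

**Proposition 3.** *Let $\phi$ be a spline, possibly discontinuous. The vectors are $c\theta$-separable in each of the following cases:*

*(a) $s_{ij}\ge\theta$ for all $i\ne j$;*

*(b) $\phi$ has a nonzero breakpoint, and $\|x_i\pm x_j\|\ge\theta$ for all $i\neq j$ and both signs.*

### 4.3 WL-Expressive GNNs of Polylogarithmic Width

A $\lambda_0$-conditioned layer satisfies these hypotheses with $\theta$ of order $\sqrt{\lambda_0}$. This gives our main result.

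**Theorem 1.** *Let $\phi$ be Lipschitz and non-polynomial, $\lambda_0\in(0,1]$ and $\delta\in(0,1)$. There is a constant $C=C(\phi,b_0,b_1,\beta)$ with the following property. Suppose that $m\ge C\,\Psi\log(k/\delta)$, where $\Psi$ is any applicable one of*
$$\Psi=\begin{cases}\lambda_0^{-1}\log^2(2k/\lambda_0)&\text{for every such }\phi,\\ \lambda_0^{-1/2}&\text{if }\phi\text{ is a spline},\\ 1&\text{if }|N_\phi|>0.\end{cases}$$
*Then the probability that all layers are $\lambda_0$-conditioned and the network does not match 1-WL is at most $\delta$.*

**Remark 1.** At fixed $\phi$, $\lambda_0$ and $\delta$, bound (1) is of order $k\log^2k$. Theorem 1 gives $O(\log^3k)$ in general, and $O(\log k)$ for piecewise analytic activations. The constant does not depend on the feature dimension, the degrees or the depth.

**Remark 2.** Case (C3) applies to the bias-free network of [1] with identical initial features, for instance with hard tanh or ReLU6. There all second-layer inputs are parallel, so angular separation is unavailable. With plain ReLU and $\epsilon>-1$, that network has $\lambda_0=0$ as soon as two degrees differ. This is our reason for allowing a bias.

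## 5 Width Design: Lower Bounds and Unconditional Guarantees

We now examine how far the width can be reduced, and when the conditioning event can be dropped. The proofs are in Appendix C.

### 5.1 Optimality of the Width

**Theorem 2.** *Let $T=1$, $\beta=0$ and $\sigma_1=1$. In both statements the features are unit vectors and the layer is $\lambda_0$-conditioned.*

*(a) Let $\phi=\mathrm{ReLU}$. For every sufficiently small $\lambda_0$, there are collections of graphs with arbitrarily large $k$ such that, for every $\delta\le1/2$, matching 1-WL with probability $1-\delta$ requires*
$$m\ge\frac{c\,\log(k/\delta)}{\sqrt{\lambda_0\log(1/\lambda_0)}}.$$
*Here $c>0$ is an absolute constant.*

*(b) For every $\zeta\in(0,1/2)$ there is $\lambda_0>0$ with the following property. For infinitely many $k$, there are a 2-Lipschitz spline and a pair of graphs for which matching 1-WL with probability $1/2$ requires $m\ge k^{1-\zeta}/24$.*

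Part (b) shows that the constant in Theorem 1 must depend on more than the Lipschitz constant. The concentration argument behind (1) sees only the Lipschitz constant, $\phi(0)$ and $\lambda_0$, so no refinement using only these quantities can lower the exponent of $k$.

### 5.2 Deep Message Passing without Conditioning

The eigenvalue $\lambda_0$ may deteriorate with depth. The following initializations avoid it. Put $D=|1+\epsilon|+\Delta$.

**Theorem 3.** *In each of the following cases, at every depth $T$, the network matches 1-WL with probability at least $1-\delta$.*

*(a) The activation is $L$-Lipschitz with $|N_\phi|>0$. The scales satisfy $\beta=1$, $\sigma_1\max_v\|h_v^{(0)}\|\le1$, and $\sigma_\ell\le1/(AD)$ for $\ell\ge2$, where $A=|\phi(0)|+3L$. The width is $m\ge C_\phi\log(k/\delta)$.*

*(b) The activation equals $\phi_-$ on $(-\infty,-t_0]$ and $\phi_+$ on $[t_0,\infty)$, where $t_0>0$ and $\phi_\pm$ are distinct integers. All nodes have the same unit feature. The scales satisfy $\beta=\sigma_1\ge2kmt_0/\delta$, and $\sigma_\ell=\beta/(AD)$ for $\ell\ge2$, where $A=\max|\phi_\pm|$. The width is $m\ge C_{\phi,\epsilon}(1+\Delta)^2\log(k/\delta)$.*

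Part (a) covers ELU and SELU. Part (b) covers hard tanh, hard sigmoid and ReLU6, and gives logarithmic width on graphs of bounded degree.

## 6 Conclusion

Training-free injectivity does not require linearly independent messages. For every fixed Lipschitz non-polynomial activation, conditioned layers of width polylogarithmic in $k$ suffice. For ReLU we have determined the worst-case width up to a factor $\sqrt{\log(1/\lambda_0)}$.

Our guarantees concern exact equality of embeddings and do not address finite precision. Two questions remain open. One is whether the exponent $1/2$ holds for all Lipschitz activations. The other is whether Theorem 1 extends to bias-free layers outside (C2) and (C3).

## A Useful Mathematical Results

We use the Lebesgue density theorem and the following standard facts.

- For $Z\sim\mathcal N(0,1)$ and $t\ge0$, we have $\mathbb P(Z>t)\le e^{-t^2/2}$. If $\phi$ is $L$-Lipschitz, then $\mathrm{Var}\,\phi(Z)\le L^2$.
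- For $Z\sim\mathcal N(0,I_m)$, we have $\mathbb P(\|Z\|>2\sqrt m)\le e^{-m/2}$.
- We have $\mathbb P(\mathrm{Bin}(m,p)<pm/2)\le e^{-pm/8}$.

The next lemma is the one-dimensional maximal inequality, transferred to a flow in the manner of [13].

**Lemma 1.** *Let $\Phi_t$ be a continuous $P$-periodic flow of rigid motions of a Euclidean space. Let $\varrho$ be a positive continuous probability density and $S$ a Borel set. Put*
$$M(\xi)=\sup_{0<s<P/2}\frac{\int_{-s}^s(1_S\varrho)(\Phi_t\xi)\,dt}{\int_{-s}^s\varrho(\Phi_t\xi)\,dt}.$$
*Then $\mathbb E_\varrho M\le\lambda+2\,\mathbb P_\varrho(S)\log(1/\lambda)$ for every $\lambda\in(0,1)$.*

*Proof.* Fix $\xi$, and put $d\nu=\varrho(\Phi_t\xi)\,dt$ on the circle $\mathbb R/P\mathbb Z$. The set $\{t:M(\Phi_t\xi)>y\}$ is covered by open arcs in which $\{t:\Phi_t\xi\in S\}$ has $\nu$-proportion greater than $y$. Each compact subset has a minimal finite subcover, and in such a subcover no point lies in three arcs. Hence
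$$\nu\{t:M(\Phi_t\xi)>y\}\le\tfrac2y\,\nu\{t:\Phi_t\xi\in S\}.$$
Integrate over $\xi$ with respect to Lebesgue measure, which the flow preserves. This gives $\mathbb P_\varrho(M>y)\le2\mathbb P_\varrho(S)/y$. Since $M\le1$, integrating over $y\in[\lambda,1]$ finishes the proof. ∎

## B Missing Proofs for Section 4

In (2) we discard zero coefficients, which only decreases $n$. We write $u_i=x_i/\|x_i\|$, $\rho_{ij}=\langle u_i,u_j\rangle$ and $p_F=\mathbb P(F(w)\ne0)$.

### B.1 Reduction to a Single Neuron

*Proof of Proposition 1.* Equal colors always give equal embeddings. Condition on the layers before $\ell$. Suppose that they match 1-WL and that the inputs of layer $\ell$ are $p$-separable. These inputs then correspond bijectively to the colors of round $\ell-1$.

Let $e_v$ be the indicator vector of the color of $v$ in that round, and let $n_v$ count the colors of its neighbors. Each row $w$ of $W^{(\ell)}$ contributes the coordinate $F(w)/\sqrt m$ to $h_u^{(\ell)}-h_v^{(\ell)}$, where $F$ has coefficient vector
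$$(1+\epsilon)(e_u-e_v)+n_u-n_v.\tag{3}$$
Since $\epsilon$ is irrational, (3) vanishes only if $e_u=e_v$ and $n_u=n_v$. Two different colors of round $\ell$ therefore collide with probability at most $(1-p)^m$. Sum over the first mismatching layer and the colliding pair of colors. There are at most $k^2$ choices. ∎

### B.2 Activations with a Non-Polynomial Part

We combine differencing of ridge functions (see [14]) with the self-correction argument of [15].

**Lemma 2.** *Let $\phi$ be continuous, and let $x_1,\dots,x_n\in\mathbb R^d$ be nonzero and pairwise non-parallel. Then $Z=\{w:F(w)=0,\ \langle x_1,w\rangle\in N_\phi\}$ is a null set.*

*Proof.* Otherwise $Z$ has a density point $w_0$. Choose $v_1,\dots,v_n$ with $\langle x_1,v_j\rangle=1$ for all $j$ and $\langle x_j,v_j\rangle=0$ for $j\ge2$. For $r>0$, put $\psi(s)=\phi(\langle x_1,w_0\rangle+rs)$ and $\alpha_j=(-1)^j\binom nj$. Define
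$$U(s,t)=-\sum_{j=1}^n\alpha_j\psi(s+jt),\qquad \Omega=\{(s,t):\psi(s)=U(s,t),\ \langle x_1,w_0\rangle+rs\in N_\phi\}.$$

Let $B=2(n+1)^2$. Take $(s,t)$ uniform in $[-B,B]^2$ and, independently, $y$ uniform in the unit ball of $x_1^\perp$. Consider the points
$$w_0+r\Big(y+sv_1+t\sum_{j\in J}v_j\Big),\qquad J\subseteq\{1,\dots,n\}.$$
Each lies within $O(r)$ of $w_0$ and has density $O(r^{-d})$. So all of them lie in $Z$ with probability tending to $1$ as $r\to0$. In the sum of $F$ over these points with signs $(-1)^{|J|}$, the summands $i\ge2$ cancel. Hence $(s,t)\in\Omega$ whenever all the points lie in $Z$.

For any $\eta>0$ we can therefore fix $r$ with $|[-B,B]^2\setminus\Omega|\le\eta$. Below, implied constants depend only on $n$, and $\eta$ is sufficiently small.

Fix $s\in[-1,1]$, and take $t,t'$ independent and uniform in $[-n-1,n+1]$. With probability $1-O(\eta)$, all pairs $(s+it,t')$ and $(s+it',t)$ with $1\le i\le n$ lie in $\Omega$. Then
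$$U(s,t)=\sum_{i,j\ge1}\alpha_i\alpha_j\psi(s+it+jt')=U(s,t').$$
Thus $U(s,t)$ takes a single value $g(s)$ with probability $1-O(\eta)$. The function $g$ is bounded, and it is measurable because it is a median.

Now fix $s,h$ with $s+ih\in[-1,1]$ for $0\le i\le n$. Take $t,t'$ independent and uniform in $[-1,1]$. With positive probability, $g(s+ih)=U(s+ih,t+it')$ for all $0\le i\le n$, and $(s+jt,h+jt')\in\Omega$ for all $1\le j\le n$. Consequently
$$\sum_{i=0}^n\alpha_ig(s+ih)=-\sum_{j=1}^n\alpha_j\sum_{i=0}^n\alpha_i\psi\big(s+jt+i(h+jt')\big)=0.$$
Pair this identity with a test function, divide by $h^n$, and let $h\to0$. We obtain $g^{(n)}=0$ as a distribution on $(-1,1)$, so $g$ equals a polynomial almost everywhere.

Finally, most $(s,t)\in[-1,1]^2$ lie in $\Omega$ and satisfy $U(s,t)=g(s)$. So $\phi$ agrees with a polynomial on a subset of $N_\phi$ of positive measure. This contradicts the definition of $N_\phi$. ∎

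If $|N_\phi|>0$, Lemma 2 and a comparison of Gaussian densities give
$$p_F\ge\mathbb P(\langle x_1,w\rangle\in N_\phi)\ge\frac{b_0}{b_1}\,\mathbb P\big(\mathcal N(0,b_0^2)\in N_\phi\big)>0.$$
This proves Proposition 2 in that case.

### B.3 Activations that Are Piecewise Polynomial Almost Everywhere

Suppose that $|N_\phi|=0$. Enumerate the pieces, and let $\pi_t$ be the first one that agrees with $\phi$ at $t$. On $N_\phi$, let $\pi_t$ be the first piece. Each $w$ determines a polynomial
$$Q_w(\xi)=\sum_ic_i\,\pi_{\langle x_i,w\rangle}(\langle x_i,\xi\rangle).$$
We have $F(w)=Q_w(w)$ almost everywhere. Only countably many polynomials occur, and each nonzero one has a null zero set. Therefore
$$p_F=\mathbb P(Q_w\not\equiv0).\tag{4}$$

We now prove the remaining case of Proposition 2.

**Step 1: Labels.** Let $\omega(t)$ be the derivative of $\pi_t$, regarded as a polynomial. If $\omega$ were almost everywhere equal to one polynomial $P$, then $\phi'=P$ almost everywhere, as one sees at density points of the level sets of $\pi$. Since $\phi$ is Lipschitz, it would be a polynomial. Hence $\omega$ has a level set $E_0$ such that both $E_0$ and its complement have positive measure.

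Call $\omega(\langle x_i,w\rangle)$ the $i$th *label* of $w$. Define
$$S_i=\{w:Q_w\text{ is a nonconstant polynomial in }\langle x_i,\cdot\rangle\}.$$
These sets are disjoint, since the $x_i$ are non-parallel. By (4),
$$\sum_i\mathbb P(S_i)\le p_F.\tag{5}$$
If $Q_w\equiv0$, and $w'$ differs from $w$ in the $i$th label only, then $w'\in S_i$. Indeed, all other pieces change by constants, while the $i$th changes by a nonconstant polynomial.

**Step 2: Good starting points.** For a large constant $C_0=C_0(\phi,b_0,b_1)$, put
$$R=C_0\sqrt{\log(2n/\theta)}\ge4,\qquad\kappa=\frac\theta{8R},\qquad\eta=\frac{\theta\kappa}8.$$
Write $u_j=\rho_{ij}u_i+s_{ij}v_{ij}$, where $v_{ij}$ is a unit vector orthogonal to $u_i$. Define
$$d_j(w,r)=\frac1r\big|\{h\in[-r,r]:w+hu_j\text{ and }w\text{ have different }j\text{th labels}\}\big|,\qquad\Lambda=\sum_jd_j.$$
Call $w$ *good* if:

1. $Q_w\equiv0$;
2. all $|\langle u_i,w\rangle|$ and $|\langle v_{ij},w\rangle|$ are at most $R$;
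3. $\Lambda(w,r)\to0$ as $r\to0$;
4. $\Lambda(w,1/R)\ge\eta$.

Condition 3 holds almost surely by the density theorem.

For condition 4, slide an interval of length $\|x_1\|/R$ from a fixed density point of $E_0$ to a fixed density point of its complement. For large $C_0$, continuity gives a position at which exactly half of the interval lies in $E_0$. If $\langle x_1,w\rangle$ falls in this interval, then $d_1(w,1/R)\ge1/2\ge\eta$. The interval lies in a fixed compact set. So condition 4 has probability at least $c'/R$, where $c'>0$ does not depend on $C_0$.

Condition 2 fails with probability at most $2n^2e^{-R^2/2}$, which is at most $c'/(4R)$ for large $C_0$. If $p_F>c'/(4R)$, the proposition already holds. We may therefore assume that
$$\mathbb P(w\text{ is good})\ge\frac{c'}{2R}.\tag{6}$$

**Step 3: One flow for each summand.** Let $z$ be a standard Gaussian vector independent of $w$, and let $\varrho$ be the density of $(w,z)$. For each $i$, define $\Phi^i_t(w,z)=(w_t,z_t)$ by
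$$w_t=w\cos\kappa t+\Big(z+\frac{u_i}\kappa\Big)\sin\kappa t,\qquad z_t=-w\sin\kappa t+\Big(z+\frac{u_i}\kappa\Big)\cos\kappa t-\frac{u_i}\kappa.$$
This is a rotation about $(0,-u_i/\kappa)$ with period $2\pi/\kappa$. Since $\dot w_t=\kappa z_t+u_i$ and $\dot z_t=-\kappa w_t$,
$$\frac d{dt}\log\varrho(w_t,z_t)=-\langle u_i,w_t\rangle.\tag{7}$$
Let $M_i$ be the maximal function of Lemma 1 for this flow and the set $\{(w,z):w\in S_i\}$.

**Step 4: The flow changes only one label.** Fix a good $w$. Let $r\le1/R$ be the smallest positive radius with $\Lambda(w,r)=\eta$. Then $\Lambda(w,r')\le\eta$ for all $0<r'\le r$.

Fix $i$, and condition on a value of $\langle u_i,z\rangle$ in $[-1,1]$. Put $h(t)=\langle u_i,w_t-w\rangle$. For $|t|\le2r$,
$$h'(t)=-\kappa\langle u_i,w\rangle\sin\kappa t+(1+\kappa\langle u_i,z\rangle)\cos\kappa t\in[\tfrac12,2].$$
Let $H_i$ be the set of $t\in[-2r,2r]$ for which $|h(t)|\le r$ and the $i$th label of $w_t$ differs from that of $w$. This set is determined by the conditioning, and $|H_i|\ge r\,d_i(w,r)/2$.

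Fix $t\in H_i$ and $j\ne i$, and write $h=h(t)\neq0$. Then
$$\langle u_j,w_t-w\rangle=\rho_{ij}h+s_{ij}\big[\langle v_{ij},w\rangle(\cos\kappa t-1)+\langle v_{ij},z\rangle\sin\kappa t\big].\tag{8}$$
The variable $\langle v_{ij},z\rangle$ is still standard Gaussian. If its modulus is at most $R$, the bracket has modulus at most $2R\kappa|t|\le\theta|h|/2$. Since $|\rho_{ij}|\le1-s_{ij}^2/2$ and $\theta\le s_{ij}$, the displacement (8) then lies in $[-|h|,|h|]$.

The displacement is Gaussian with standard deviation $s_{ij}|\sin\kappa t|\ge\theta\kappa|h|/4$. Its density is thus at most $2/(\theta\kappa|h|)$. Within $[-|h|,|h|]$, the displacements that change label $j$ have measure $|h|\,d_j(w,|h|)$. Summing over $j\ne i$, the probability that some other label changes is at most
$$2ne^{-R^2/2}+\frac{2\Lambda(w,|h|)}{\theta\kappa}\le\frac14+\frac14.$$
By Step 1, for each $t\in H_i$ we have $w_t\in S_i$ with conditional probability at least $1/2$.

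**Step 5: Summation.** For $|t|\le2r$ we have $|\langle u_i,w_t\rangle|\le2R$. By (7), $\log\varrho$ varies by at most $8$ on this interval. Since $\mathbb P(|\langle u_i,z\rangle|\le1)\ge1/2$,
$$\mathbb E_zM_i(w,z)\ge\frac12\cdot\frac{e^{-8}}{4r}\cdot\frac12\cdot\frac{r\,d_i(w,r)}2=\frac{e^{-8}}{32}\,d_i(w,r).$$
For each good $w$, the right-hand sides sum to $e^{-8}\eta/32$. By (6), there is a constant $c''\in(0,1)$ with
$$\sum_i\mathbb EM_i\ge c''\theta^2/R^2.$$
On the other hand, Lemma 1 and (5) give
$$\sum_i\mathbb EM_i\le n\lambda+2p_F\log(1/\lambda).$$
Take $\lambda=c''\theta^2/(2nR^2)$, so that $\log(1/\lambda)=O(R^2)$. We conclude that $p_F\ge c\theta^2/R^4$. This completes the proof of Proposition 2. ∎

### B.4 Splines

Let $\phi$ have $J$ breakpoints, and let $t_*$ be one of largest modulus. Let $\pi_t$ be the polynomial on the interval containing $t$, with either choice at a breakpoint. Identity (4) remains valid.

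For $\vartheta\in(0,1]$, call $i$ *$\vartheta$-isolated* if, for every $j\ne i$ and every breakpoint $t$,
$$\max\Big\{s_{ij},\ \Big|\frac t{\|x_j\|}-\frac{\rho_{ij}t_*}{\|x_i\|}\Big|\Big\}\ge\vartheta.$$

**Lemma 3.** *If a fraction $f$ of the indices are $\vartheta$-isolated, then $p_F\ge cf\vartheta$.*

*Proof.* Let $g\in(0,1]$ be a constant such that distinct breakpoints are at least $gb_1$ apart. Put $\tau=g\vartheta/(30Jn)$. Take independent $y\sim\mathcal N(0,(1-\tau^2)I)$ and $z\sim\mathcal N(0,I)$. Both $w_\pm=y\pm\tau z$ are standard Gaussian. Write $y_j=\langle u_j,y\rangle$ and $z_j=\langle u_j,z\rangle$.

For an isolated $i$, consider the event
$$A_i=\big\{|y_i-t_*/\|x_i\||<\tau,\ \ 1\le|z_i|\le2\big\}.$$
It has probability at least $c'\tau$. On $A_i$, the $i$th pieces at $w_+$ and $w_-$ are the two different pieces adjacent to $t_*$.

Condition on $(y_i,z_i)$ satisfying $A_i$. For $j\ne i$, the variable $y_j$ has law $\mathcal N(\rho_{ij}y_i,(1-\tau^2)s_{ij}^2)$. It is independent of $z_j$, and $\mathbb E|z_j|\le3$. The $j$th pieces can differ only if
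$$\big|y_j-t/\|x_j\|\big|\le\tau|z_j|\tag{9}$$
for some breakpoint $t$. There are two cases.

- If $s_{ij}\ge\vartheta$, the density of $y_j$ is at most $1/(2\vartheta)$. So (9) has probability at most $3\tau/\vartheta$.
- Otherwise $t/\|x_j\|$ is at distance at least $3\vartheta/4$ from the mean of $y_j$. By Markov's inequality, $\mathbb P(\tau|z_j|>\vartheta/4)\le12\tau/\vartheta$. At distance at least $\vartheta/2$ from its mean, any Gaussian law has density at most $1/(2\vartheta)$. So (9) has probability at most $15\tau/\vartheta$.

By a union bound, with conditional probability at least $1/2$ only the $i$th piece differs. Then $Q_{w_+}\ne Q_{w_-}$, so one of them is nonzero. These events are disjoint for different $i$, and (4) gives $2p_F\ge fn\,c'\tau/2$. ∎

*Proof of Proposition 3.* In case (a), every index is $\theta$-isolated.

In case (b), take $\vartheta=c_0\theta$ for a small constant $c_0$. If $i$ is not isolated, choose a violating pair $(j,t)$ and draw an arrow from $i$ to $j$. Since $\|u_j-\rho_{ij}u_i\|=s_{ij}$,
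$$\|x_j-(t/t_*)x_i\|\le(b_1^2/|t_*|+b_1)\,\vartheta.\tag{10}$$
For small $c_0$, this excludes $t=0$, because $\|x_j\|\ge b_0$. It also excludes $t=\pm t_*$, by hypothesis. Thus $0<|t/t_*|\le q$ for a constant $q<1$, and for small $c_0$,
$$\|x_j\|\le\|x_i\|-(1-q)b_0/2.$$
Following arrows therefore reaches an isolated index within $n_0=\lceil2b_1/((1-q)b_0)\rceil$ steps.

For given $(j,t)$ and small $c_0$, inequality (10) confines $x_i$ to a ball of radius less than $\theta/2$. Such a ball contains at most one of the vectors, so every in-degree is at most $J$. Hence at least a fraction $(J+1)^{-n_0}$ of the indices are isolated, and Lemma 3 applies. ∎

### B.5 Expressive GNNs of Polylogarithmic Width

*Proof of Theorem 1.* Let $\phi$ be $L$-Lipschitz, and consider a $\lambda_0$-conditioned layer. Testing the Gram matrix on $e_i-e_j$ gives
$$2\lambda_0\le\mathbb E\big(\phi(\langle x_i,w\rangle)-\phi(\langle x_j,w\rangle)\big)^2\le L^2\|x_i-x_j\|^2.$$
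Under the sign condition we also have $2\lambda_0\le L^2\|x_i+x_j\|^2$. For odd $\phi$ this follows by testing on $e_i+e_j$. For nonnegative inner products it follows from $\|x_i+x_j\|\ge\|x_i-x_j\|$.

- Under (C1), the inputs share the last coordinate $\beta$. Hence $s_{ij}\|x_i\|\|x_j\|=\|x_i\wedge x_j\|\ge\beta\|x_i-x_j\|$, and $s_{ij}\ge\beta\sqrt{2\lambda_0}/(Lb_1^2)$.
- Under (C2), we have $s_{ij}^2\ge1-|\rho_{ij}|\ge\lambda_0/(Lb_1)^2$.
- Under (C3), the two distance bounds give the hypothesis of Proposition 3(b).

So Proposition 2 or 3 applies with $\theta=c\sqrt{\lambda_0}\le1$, and the inputs are $(c'/\Psi)$-separable. Proposition 1 finishes the proof. ∎

## C Missing Proofs for Section 5

### C.1 Lower Bounds on the Width

**The vectors.** Choose rationals $\gamma_1,\gamma_2\in(1/2,1)$, and put $r_j=\sqrt{1-\gamma_j^2}$. We require that $r=r_1$ be small and that $|r_2-2r|\le r^2$.

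For $j=1,2$, let $y_{j1},\dots,y_{jN}$ be the unit vertices of a regular simplex centered at $0$, with $N\ge2$. Place the two simplices in orthogonal subspaces, both orthogonal to a unit vector $e_0$. Define
$$x_{ji}=\gamma_je_0+r_jy_{ji},\qquad F_j(w)=\frac1{\gamma_j}\sum_{i=1}^N\phi(\langle x_{ji},w\rangle),\qquad F=F_1-F_2.$$
The $x_{ji}$ are unit vectors with nonnegative inner products, and $\gamma_j^{-1}\sum_ix_{ji}=Ne_0$ for both $j$. Write $w_0=\langle e_0,w\rangle$ and $Y_*=\max_{j,i}|\langle y_{ji},w\rangle|$.

**The graphs.** Choose a positive integer $q$ such that both $q/\gamma_j$ are integers. Let $X_j$ be the multiset containing $q/\gamma_j$ copies of each $x_{ji}$.

The first graph consists of two stars, with leaf features $2X_1$ and $2X_2$. The second consists of two stars, each with leaf features $X_1+X_2$. All four centers have feature $x_{11}$. One WL round distinguishes the graphs, and $k=4N+3\le6N$.

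The leaf embeddings of the two graphs always agree as multisets. If $F$ vanishes at every row of $W^{(1)}$, the four center embeddings agree too, and the network does not distinguish the graphs.

**Lemma 4.** *Let $\phi$ be 2-Lipschitz with $\mathbb E\phi'(Z)\ge1/2$ for $Z\sim\mathcal N(0,1)$. Suppose that $p_F\le1/2$ and $\mathbb EF^2\ge c_0Nr^2$. Then the covariance matrix of the variables $\phi(\langle x_{ji},w\rangle)$ has least eigenvalue at least $cr^2$, where $c>0$ depends only on $c_0$.*

*Proof.* Let $Y=\sum\xi_{ji}\phi(\langle x_{ji},w\rangle)$. Projecting onto linear functions and integrating by parts gives
$$\mathrm{Var}\,Y\ge\|\mathbb E[wY]\|^2\ge\tfrac14\Big\|\sum\xi_{ji}x_{ji}\Big\|^2.\tag{11}$$
By symmetry, the covariance matrix preserves two complementary orthogonal subspaces: the vectors that sum to zero in each group, and the vectors that are constant in each group. On the first, (11) is at least $r^2\|\xi\|^2/4$.

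On the second, write $Y=\alpha F+\alpha'F_2$, so that $\|\xi\|^2\le12N(\alpha^2+\alpha'^2)$. By (11), $\mathrm{sd}(Y)\ge N|\alpha'|/2$. Since $\mathrm{sd}(F_2)\le4N$, it follows that $|\alpha|\,\mathrm{sd}(F)\le9\,\mathrm{sd}(Y)$.

Finally, $(\mathbb EF)^2\le p_F\,\mathbb EF^2$ implies $\mathrm{Var}\,F\ge c_0Nr^2/2$. Together these bounds give $\mathrm{Var}\,Y\ge cr^2\|\xi\|^2$. ∎

The expected Gram matrix dominates the covariance matrix, so it satisfies the same bound.

*Proof of Theorem 2(a).* Take $N=\lceil1/r\rceil$. If all $\langle x_{ji},w\rangle$ have the same sign, then $F(w)=0$. Since $w_0$ and $Y_*$ are independent,
$$p_F\le\mathbb P(|w_0|\le2r_2Y_*)\le C\,r\,\mathbb EY_*\le C'r\sqrt{\log(1/r)}.$$

For unit vectors at angle $\alpha$, the ReLU kernel is [16]
$$\frac{\cos\alpha}2+\frac{\sin\alpha-\alpha\cos\alpha}{2\pi}=\frac{\cos\alpha}2+\frac{\alpha^3}{6\pi}+O(\alpha^5).$$
The cosine term contributes nothing to $\mathbb EF^2$, because the weighted vectors sum to zero. As $r\to0$, the angles within the first group, within the second group, and across the groups are asymptotic to $\sqrt2\,r$, $2\sqrt2\,r$ and $\sqrt5\,r$. Hence
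$$\mathbb EF^2=\frac{N^2r^3}{6\pi}\big(18\sqrt2-10\sqrt5+o(1)\big)\ge c_0Nr^2.$$
By Lemma 4, we can choose $r=\Theta(\sqrt{\lambda_0})$ so that the least covariance eigenvalue is at least $\lambda_0$.

Now take $K\ge6N$ copies of the construction in mutually orthogonal subspaces. The covariance is block diagonal, so the layer is $\lambda_0$-conditioned under (C2). Also $k\le K^2$.

The $K$ pairs of graphs fail independently, each with probability at least $(1-p_F)^m\ge e^{-2p_Fm}$. Overall success with probability $1-\delta$ therefore requires
$$Ke^{-2p_Fm}\le-\log(1-\delta)\le2\delta.$$
This gives $m\ge\log(K/(2\delta))/(2p_F)\ge\log(k/\delta)/(8p_F)$. ∎

*Proof of Theorem 2(b).* Fix the construction with $r_2\le\zeta/32$, and let $N\to\infty$. Put
$$B=\sqrt{2\log N},\qquad t_0=(1-\zeta/4)B,\qquad\phi(t)=t+\max(t-t_0,0).$$
The event $Y_*\le2B$ fails with probability at most $4N^{-3}$. On this event, $|\langle x_{ji},w\rangle-\gamma_jw_0|\le\zeta B/16$ for all $j,i$.

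If in addition $w_0\le(1-\zeta/2)B$, all pre-activations are below $t_0$, and $F=0$. So for large $N$,
$$p_F\le N^{-(1-\zeta/2)^2}+4N^{-3}\le2N^{-(1-\zeta)}.$$

If instead $Y_*\le2B$ and $w_0\ge(1-\zeta/8)B$, all pre-activations are at least $t_0$, because $\gamma_j\ge1-\zeta/16$. Then $|F|=Nt_0|\gamma_1^{-1}-\gamma_2^{-1}|$. This event has probability $N^{-(1-\zeta/8)^2-o(1)}\ge1/N$. Since $t_0\to\infty$, we get $\mathbb EF^2\ge N$ for large $N$.

By Lemma 4, the layer is $\lambda_0$-conditioned with $\lambda_0=cr^2$, independently of $N$. Success with probability $1/2$ requires $mp_F\ge1/2$. Hence $m\ge N^{1-\zeta}/4\ge k^{1-\zeta}/24$. ∎

### C.2 Deep Message Passing without Conditioning

*Proof of Theorem 3(a).* The first-layer inputs have norms in $[1,\sqrt2]$. For an input $x$ in this range, except with probability $e^{-m/2}$, its message has norm at most
$$|\phi(0)|+L\|Wx\|/\sqrt m\le A.$$
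If this holds for all inputs of a layer, then $\|h_v\|\le AD$, and the next inputs again have norms in $[1,\sqrt2]$. So all inputs of all layers stay in this range, except with probability $ke^{-m/2}$.

Distinct inputs are non-parallel, because they share the last coordinate $1$. By Proposition 2 they are $c$-separable. By Proposition 1, the total failure probability is at most $ke^{-m/2}+k^2e^{-cm}\le\delta$. ∎

*Proof of Theorem 3(b).* First replace $\phi$ by the step function equal to $\phi_-$ on $t<0$ and to $\phi_+$ on $t\ge0$. Its embeddings do not change when all scales are divided by $\beta$, so we analyze it with $\beta=1$. All inputs then have norms in $[1,\sqrt2]$.

Let $c_0\le1$ be the constant of Proposition 3(a) for this step function. Put
$$\epsilon_*=\mathrm{dist}\big(\epsilon(\phi_+-\phi_-),\mathbb Z\big)>0,\qquad\theta=\min\Big\{1,\frac{c_0\epsilon_*^2}{8A^2D^2}\Big\}.$$

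Suppose that the earlier layers match 1-WL and that the current inputs have pairwise sines at least $\theta$. This holds at the first layer, which has only one input. By (3), every nonzero coordinate of $\sqrt m\,(h_u-h_v)$ has modulus at least $\epsilon_*$.

For two different colors, at least $c_0\theta m/2$ coordinates are nonzero, except with probability $e^{-c_0\theta m/8}$. In that case $\|h_u-h_v\|\ge\epsilon_*\sqrt{c_0\theta/2}$. By the computation for (C1) in Section B.5, the corresponding inputs of the next layer have sine at least
$$\frac{\epsilon_*\sqrt{c_0\theta/2}}{2AD}\ge\theta.$$
The hypothesis therefore propagates. The step network fails with probability at most $k^2e^{-c_0\theta m/8}\le\delta/2$.

Now restore the original scales. The step network has at most $km$ distinct pre-activations. Each is conditionally Gaussian with standard deviation at least $\beta$. The probability that any of them lies in $(-t_0,t_0)$ is at most $kmt_0/\beta\le\delta/2$. Outside this event, the step network and the original network coincide layer by layer. ∎
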